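# From Centralized Convex Certificates to Static Decentralized Safety Controllers of Unknown Networks with Multi-Input Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven compositional methods seek safety controllers of the form $\nu_i=\kappa_i(x_i)$: time-invariant polynomials in a subsystem's own state, with no memory and no communication. They obtain such controllers under a small-gain condition. We show that the controller class does not need this condition. Consider a polynomial network with known linear couplings and unconstrained inputs. Suppose that each subsystem has at least two independent inputs, and that the couplings that carry actuated directions form a strongly connected graph. Then every *convex centralized* control barrier certificate that keeps all subsystems safe yields a fully decentralized controller of the above form. The guarantee covers the whole initial set, an infinite horizon, all drift matrices consistent with noisy data, and the certificate's disturbances under any prescribed bound on their first two derivatives. The input matrices must be known accurately, which one additional large-input sample per channel ensures. For a known linear network with the same structure and convex safe sets, these controllers achieve robust safety exactly when some centralized controller with bounded inputs does. For bounded-degree networks with finitely many local types and a short-range safety law of uniform margin, degrees, gains and robustness margins are independent of the network size. Two inputs cannot be replaced by one. The results concern existence, and we give no practical bound on the gains.

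**Index Terms.** Data-driven safety certificates, unknown large-scale networks, decentralized control, static feedback, signalling.

## I. Introduction

Barrier certificates [2], [3] prove safety without discretizing the state space, and for polynomial systems they can be computed from noisy data [4], [5]. Akbarzadeh, Samari, Nejati and Lavaei [1] carried this approach to large networks. From one trajectory per subsystem, they compute a quadratic control sub-barrier certificate (CSBC) and a polynomial law $\nu_i=\kappa_i(x_i)$. If a small-gain condition holds, the CSBCs add up to a control barrier certificate (CBC) of the network. If it fails, one cannot tell whether the certificate is conservative or the controller class is too weak.

**Main Obstacles.** Compositional analysis treats neighbors as disturbances. This is true of separable invariant sets [6], of safety small-gain theorems [7], and of the recent exact characterization of invariant product sets [8]. It cannot cover a mode that one subsystem measures and only another can correct. Two-time-scale safety filters [9] offer local implementations, but add controller dynamics.

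For linear plants, fixed modes obstruct linear time-invariant decentralized control [10]. They can be circumvented by signalling through the plant [11] or by periodic gains [12]. Periodic sampled-data compensators even recover near-optimal centralized performance on strongly connected linear plants [13], [14]. These constructions rely on clocks and controller memory.

The controllers of [1] have neither. Information can be hidden in small variations of a physical signal, an idea that goes back at least to [15]. However, a continuous law must work from every initial state, including those in which the hidden information is meaningless. Moreover, a compact convex invariant set always contains an equilibrium, at which all signals are constant.

**Principal Findings.** We assume unconstrained inputs and $\operatorname{rank}B_i\ge2$, and call $j\to i$ a *link* if $D_{ij}B_j\ne0$. Safety means that every subsystem stays in its own safe set. Our results are as follows.

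1. If the links form a strongly connected graph, every convex centralized CBC yields a safe controller in the class of [1], once the input matrices are known accurately enough (Theorem 2). No small-gain condition appears.
2. For a known, undisturbed linear network with strongly connected links and convex safe sets, this class is as powerful for robust safety as all causal centralized controllers with bounded inputs (Corollary 1).
3. On any topology, a safe virtual law (Definition 3) can be decentralized if it uses only information that can travel along links (Theorem 1). With bounded degree, bounded range, finitely many local types and a uniform margin, one finite list of polynomials serves networks of all sizes (Theorem 3).
4. The assumptions on inputs, connectivity and disturbance derivatives cannot be dropped. Also, a safe decentralized controller may exist although none admits a compact convex invariant set (Proposition 1).

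The construction abandons convex invariant sets. One input drives each subsystem around a closed track inside its safe set. The subsystem brakes near the position that the centralized design requests, and therefore spends almost all its time there. Its position on the track serves as an unsynchronized clock, with which a second input receives, processes and transmits information.

The averaging step is a variant of the Lie bracket approximation of Kurzweil and Jarník [16]. Brackets were used in [17] to relay information among agents that measure their neighbors and share a clock, and in [18] to approximate arbitrary flows. Virtual controls are standard in backstepping [19]. To our knowledge, the removal of memory, clocks and neighbor measurements together, for all initial states of an uncertain nonlinear network, is new.

## II. System Description

### A. Notation

The Euclidean norm is $\|\cdot\|$. For $x=[x_1;\dots;x_Q]$ we put $|x|=\max_i\|x_i\|$. The open $r$-neighborhood of a set $C$ is $N_r(C)$. Smooth means $C^\infty$ up to the boundary. A *cutoff* is a smooth function with values in $[0,1]$. Vector fields act on functions by differentiation.

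### B. Individual Subsystems

Subsystem $i\in\{1,\dots,Q\}$ has state $x_i\in\mathbb R^{n_i}$, input $\nu_i\in\mathbb R^{m_i}$, and dynamics

$$\dot x_i=f_i(x,A,d)+B_i\nu_i,\qquad f_i=A_i\mathcal M_i(x_i)+\sum_{j\ne i}D_{ij}x_j+d_i. \tag{1}$$

The monomial dictionary $\mathcal M_i$ and the couplings $D_{ij}$ are known, while $A_i$ and $B_i$ are unknown. A disturbance is *admissible* if $d_i(t)$ lies in a given compact set $\mathbb D_i$ and $|\dot d|,|\ddot d|\le L$. The constant $L$ is arbitrary but fixed. The model of [1] has $d=0$.

Let $\mathcal Z_i$ have the samples of $[\mathcal M_i(x_i);\nu_i]$ as columns, and let $\mathcal Y_i$ contain the noisy samples of $\dot x_i-\sum_{j\ne i}D_{ij}x_j$. With a known noise bound $\Xi_i$, the consistent models are

$$\Sigma_i=\{(A_i,B_i):\ \Gamma_i\Gamma_i^\top\preceq\Xi_i\Xi_i^\top,\ \ \Gamma_i=\mathcal Y_i-[A_i\ B_i]\mathcal Z_i\}.$$

We assume that $\mathcal Z_i$ has full row rank. Then $\Sigma=\prod_i\Sigma_i$ is compact.

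### C. Interconnected Network

We write the network as $\dot x=f(x,A,d)+B\nu$, with $B$ block diagonal. Nodes $i\neq j$ are *neighbors* if $D_{ij}\ne0$ or $D_{ji}\ne0$. There is a *link* $j\to i$ if $D_{ij}B_j\ne0$.

Each subsystem has an open safe set $\mathcal S_i$, and the initial set $X_0\subset\mathcal S=\prod_i\mathcal S_i$ is compact and nonempty. Staying in $\mathcal S$ is stronger than the specification of [1], which excludes only states in which all subsystems are unsafe at once.

**Definition 1.** A controller is *robustly safe* for a set of models if there are $\eta>0$ and a compact subset of $\mathcal S$ that contains, for all $t\ge0$, every solution of $\dot x=f+B\nu+e$ starting in $X_0$. Here the model ranges over the given set, $d$ is admissible, and $e$ is measurable with $|e|\le\eta$.

### D. Control Barrier Certificates

**Definition 2.** A *convex CBC* is a convex $C^1$ function $\mathbb B$ such that $E=\{\mathbb B\le0\}$ is compact, $X_0\subseteq E\subset\mathcal S$, and for every $x$ with $\mathbb B(x)=0$ there is $\nu$ with

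$$\nabla\mathbb B(x)^\top\big(f(x,A,d)+B\nu\big)<0\quad\text{for all }(A,B)\in\Sigma,\ d\in\textstyle\prod_i\mathbb D_i .$$

This notion is centralized: $\mathbb B$ need not be separable, and $\nu$ depends on the entire state.

Now fix $B$ and a compact set $\mathbb A$ of drift matrices. Let $\pi_i$ have orthonormal rows and kernel $\operatorname{im}B_i$. Then $y_i=\pi_ix_i$ is the unactuated part of $x_i$, and we write $y=\pi x$.

**Definition 3.** A *virtual law* is a Lipschitz map $y\mapsto\alpha(y)=[\alpha_1;\dots;\alpha_Q]$ with $\pi\alpha(y)=y$. It is *safe* if there are $\eta>0$ and compact convex sets $C_i\subset\mathcal S_i$, with $X_0\subseteq\prod_iC_i$, such that every solution of

$$\dot y=\pi f(\alpha(y),A,d)+e,\qquad |e|\le\eta,\quad y(0)\in\pi X_0, \tag{2}$$

with $A\in\mathbb A$ and $d$ admissible, satisfies $\alpha_i(y(t))\in C_i$ for all $i$ and $t$.

**Lemma 1.** Let $E$ be compact and convex, with $X_0\subseteq E\subset\mathcal S$. Suppose that

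$$\zeta^\top f(x,A,d)<0\quad\text{for all }A\in\mathbb A,\ d\in\textstyle\prod_i\mathbb D_i, \tag{3}$$

whenever $\zeta\in\ker B^\top$ is a unit vector and $x$ maximizes $\zeta^\top x$ over $E$. Then a safe virtual law exists. The set $E$ of a convex CBC satisfies (3) with $\mathbb A=\{A:(A,B)\in\Sigma\}$.

*Proof.* For a convex CBC, such a maximizer has $\mathbb B(x)=0$, and $\nabla\mathbb B(x)$ is a positive multiple of $\zeta$. This gives (3).

By compactness, there are $r_0,\eta_0>0$ such that $\zeta^\top f(x,A,d)\le-2\eta_0$ for every unit $\zeta\in\ker B^\top$ and every $x$ with $\operatorname{dist}(x,E)\le r_0$ and $\zeta^\top x\ge\max_{x'\in E}\zeta^\top x'$. Decrease $r_0$ so that the closed $r_0$-neighborhood $C_i$ of the projection of $E$ onto subsystem $i$ lies in $\mathcal S_i$.

Let $\alpha(y)$ minimize $\operatorname{dist}(x,E)^2+\lambda\|x\|^2$ subject to $\pi x=y$. The objective is strongly convex with Lipschitz gradient, so $\alpha$ is Lipschitz. For small $\lambda>0$, the inequality $\operatorname{dist}(y,\pi E)\le r_0/2$ implies $\operatorname{dist}(\alpha(y),E)\le r_0$.

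Where $\operatorname{dist}(y,\pi E)=r_0/2$, this distance has a unit gradient $\zeta'$. The bound above applies to $\zeta=\pi^\top\zeta'$ and $x=\alpha(y)$. With $\eta=\eta_0/\sqrt Q$, the distance is strictly decreasing there along (2), so it never exceeds $r_0/2$. ∎

> **Problem Formulation.** Given a convex CBC, or more generally a safe virtual law, find polynomials $\kappa_i$ such that $\nu_i=\kappa_i(x_i)$ is robustly safe, without restricting the coupling strengths.

## III. Design of Local Oscillators and an Ideal Controller

In this section and in Section IV-A, we fix $B$ with $\operatorname{rank}B_i\ge2$, a safe virtual law $\alpha$, and an accuracy $\varepsilon>0$. We put $r=\varepsilon/12$ and $U_i=N_{6r}(C_i)$.

### A. Local Coordinates

Choose unit vectors $\mathsf e_i\in\operatorname{im}B_i$ such that

$$D_{ij}\mathsf e_j\notin\mathbb R\mathsf e_i\qquad\text{for every link }j\to i. \tag{4}$$

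A generic choice works. Indeed, the polynomial map $(\mathsf e_i,\mathsf e_j)\mapsto D_{ij}\mathsf e_j\wedge\mathsf e_i$ is not identically zero, because $\operatorname{rank}B_i\ge2$.

Use orthonormal coordinates $(\varphi_i,z_i,v_i,y_i)$ on $\mathbb R^{n_i}$. The first three groups parametrize $\operatorname{im}B_i$, the coordinates $\varphi_i,z_i$ are scalar, and the $z_i$-axis is $\mathsf e_i$. The group $v_i$ may be empty. Choose $R$ with $N_\varepsilon(C_i)\subset(-R,R)^{n_i}$.

The next lemma turns $\varphi_i$ into an angle and makes safety depend only on $y_i$.

**Lemma 2.** There are $P\ge8R$ and smooth embeddings $\Psi_i$ into $\mathbb R^{n_i}$ of the closures of

$$M_i=(\mathbb R/P\mathbb Z)\times(-2R,2R)^{n_i-1}$$

with the following properties.

- (a) $\Psi_i$ preserves $y_i$.
- (b) $\Psi_i$ is the identity on $U_i$, regarded as a subset of $M_i$.
- (c) $\Psi_i(s_i)\in N_\varepsilon(C_i)$ whenever the $y_i$-part of $s_i$ lies in $\pi_iU_i$.

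*Proof.* Take a smooth closed convex plane curve containing the segment $[-2R,2R]\times\{0\}$, large enough to have a tubular neighborhood of radius $3R$. Let $P$ be its length. Arc length $\varphi$ and signed normal distance $z$ embed an annulus in the plane, and this embedding is the identity for $|\varphi|\le2R$. Leave $v_i,y_i$ unchanged.

Let $H$ be the convolution of $\max\{\operatorname{dist}(\cdot,C_i)-7r,0\}$ with a mollifier of radius $r$. It is smooth and convex, has bounded gradient, vanishes on $U_i$, and is at least $4r$ outside $N_\varepsilon(C_i)$.

Write $a$ for the actuated coordinates and consider the flow $\dot a=-\nabla_aH(a,y_i)$. If $(a^*,y_i)\in U_i$, convexity gives $\frac{d}{dt}\|a-a^*\|^2\le-2H$. Since $H$ is nonincreasing along the flow,

$$H(a(T),y_i)\le\|a(0)-a^*\|^2/(2T).$$

Compose the first embedding with the time-$T$ map of this flow, for $T$ large. ∎

We use $s_i=\Psi_i^{-1}(x_i)$ as the local state, and from now on $(\varphi_i,z_i,v_i,y_i)$ denote its coordinates. On $M=\prod_iM_i$, the uncontrolled network is $\dot s=F^0(s,A,d)$, with $F^0$ smooth and bounded. By (a), any smooth function of $s_i$ can be added to $(\dot\varphi_i,\dot z_i,\dot v_i)$ by a smooth local feedback. We write $b_i=\partial/\partial z_i$, and $\mathcal P_i$ for the smooth functions of $s_i$ with compact support in $U_i$.

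### B. Approximate Trajectories

Functions and fields may depend smoothly on $s$ and on $\vartheta=(A,d,\dot d)$. The signal $\vartheta$ takes values in a compact set and has a fixed Lipschitz bound.

**Definition 4.** An *$\epsilon$-run* of a field $W$ is a continuous curve such that, for an admissible $\vartheta$ and with angles lifted to $\mathbb R$,

$$\Big|s(t)-s(t')-\int_{t'}^tW(s,\vartheta)\Big|\le\epsilon\qquad\text{whenever }0\le t-t'\le1 .$$

A family $\mathcal F$ of fields *imitates* $W$ if, for every compact $K\subset M$ and every $\epsilon>0$, there are $W'\in\mathcal F$ and $\delta>0$ such that each $\delta$-run of $W'$ in $K$ is an $\epsilon$-run of $W$ for the same $\vartheta$.

Imitation is transitive: if $\mathcal F$ imitates $W$ and $\mathcal F'$ imitates each member of $\mathcal F$, then $\mathcal F'$ imitates $W$.

**Lemma 3.**

- (a) Suppose $W$ has Lipschitz constant $c$ within distance $\epsilon$ of an $\epsilon$-run. Then the run is within $\epsilon$ of a solution of $\dot s=W+e$, $|e|\le(1+c)\epsilon$, with the same initial state.
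- (b) To prove imitation, it suffices to check Definition 4 for exact solutions of $W'$ of duration at most one.

*Proof.* (a) Let $\mathsf r(t)=s(t)-s(0)-\int_0^tW$, continued as a constant if the run ends. Let $\bar{\mathsf r}$ interpolate it linearly between integers. Then $|\mathsf r-\bar{\mathsf r}|\le\epsilon$ and $|\dot{\bar{\mathsf r}}|\le\epsilon$. The curve $s-\mathsf r+\bar{\mathsf r}$ has the required properties.

(b) Choose $W'$ for accuracy $\epsilon/2$ on a compact neighborhood of $K$. By Gronwall's inequality, on each interval of length at most one a $\delta$-run is within $O(\delta)$ of an exact solution of $W'$. It is therefore an $(\epsilon/2+O(\delta))$-run of $W$. ∎

### C. The Ideal Closed Loop

Let $I_i\ni i$ be a set of nodes such that $\alpha_i$ depends only on $(y_j)_{j\in I_i}$. Let $0<\sigma\le r/6$. Choose a smooth $P$-periodic function $\gamma_i$, with components in $[-R,R]$, such that the curve $(\varphi,\gamma_i(\varphi))$, $|\varphi|\le R$, passes within $\sigma$ of every point of $[-R,R]^{\operatorname{rank}B_i}$. Define the *track point* and the *offset* by

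$$\bar x_i=(\varphi_i,\gamma_i(\varphi_i),y_i),\qquad w_i=(z_i,v_i)-\gamma_i(\varphi_i).$$

Let $w_{i,1}$ be the first component of $w_i$. With distances measured in the flat metric of $(\mathbb R/P\mathbb Z)\times\mathbb R^{n_i-1}$, choose the following cutoffs.

| Cutoff | Equals $1$ if | Equals $0$ if |
|---|---|---|
| $\beta_i(\varphi_i,(y_j)_{j\in I_i})$ | $\operatorname{dist}(\bar x_i,\alpha_i(y))\le3\sigma$ | $\operatorname{dist}(\bar x_i,\alpha_i(y))\ge4\sigma$ |
| $\psi_i(\varphi_i,y_i)$ | $\operatorname{dist}(\bar x_i,C_i)\ge3r$ | $\operatorname{dist}(\bar x_i,C_i)\le2r$ |
| $\chi_i(\varphi_i,y_i)$ | $\operatorname{dist}(\bar x_i,C_i)\le3r$ | $\operatorname{dist}(\bar x_i,C_i)\ge4r$ |
| $\varpi(w_{i,1})$ | $w_{i,1}\le\sigma/3$ | $w_{i,1}\ge2\sigma/3$ |

Also choose a cutoff $\bar p_i\in\mathcal P_i$ equal to one on $N_{5r}(C_i)$.

Let $\Omega=\sup|F^0|+2$. For gains $N,k\ge1$, define

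$$F=F^0+\sum_i\Big[\big(\Omega+N\varpi(w_{i,1})+N^2\psi_i\big)\partial_{\varphi_i}-k\,w_i\cdot\partial_{(z_i,v_i)}\Big], \tag{5}$$

$$V=\sum_ik\sigma G_i\,b_i,\qquad G_i=\beta_i\prod_{j\in I_i}\chi_j\bar p_j . \tag{6}$$

The feedback in $F$ is fully decentralized. The only nonlocal term is $V$, which applies a brake when the track point passes the target $\alpha_i(y)$.

For $0<t\le2r$, let $K_t\subset M$ be the compact set on which, for all $i$, the components of $(z_i,v_i)$ lie in $[-R-t,R+t]$ and $\operatorname{dist}(y_i,\pi_iC_i)\le t$.

**Lemma 4.** There are $\sigma,N,k$ and $\delta>0$ such that every solution of $\dot s=F+V+e$, $|e|\le\delta$, starting in $X_0$ stays in $K_r$ for all time.

*Proof.* Take $\delta\le1$. Initially $\alpha_i(y)\in C_i$ for all $i$. We work up to the first time $T^*$ at which $\operatorname{dist}(\alpha_i(y),C_i)=r$ for some $i$.

Each component of $(z_i,v_i)$ is attracted with gain $k$ to a value in $[-R-\sigma,R+\sigma]$. For large $k$ it stays in $[-R-r,R+r]$. Thus $s\in K_r$ until $T^*$, and $x_i\in N_\varepsilon(C_i)$ by Lemma 2. It remains to show that $T^*=\infty$. Note that

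$$1\le\dot\varphi_i-N\varpi(w_{i,1})-N^2\psi_i\le2\Omega. \tag{7}$$

*Step 1: The brake follows its command.* We have $\dot w_i=-kw_i+k\sigma G_i[1;0;\dots;0]+O(1)$, with a constant independent of $k$. For large $k$, therefore, $\|w_i\|\le2\sigma$ when $t\ge k^{-1/2}$.

From then on $\bar p_j=1$ wherever $\chi_j\ne0$. So $G_i$ is a function of $(\varphi,y)$ along the solution, and $\dot G_i$ is bounded independently of $k$. For large $k$ and $t\ge t_0:=2k^{-1/2}$, it follows that $|w_{i,1}-\sigma G_i|\le\sigma/3$. Hence

$$G_i=1\Rightarrow\varpi(w_{i,1})=0,\qquad G_i=0\Rightarrow\varpi(w_{i,1})=1. \tag{8}$$

*Step 2: Little time is spent away from the target.* In this step, constants may depend on $\sigma$ but not on $N$ or $k$. Since $\dot y$ is bounded, there is $\tau\in(0,1]$ such that each $\alpha_i(y)$ moves by at most $\sigma$ in time $\tau$. Fix a window in $[t_0,T^*]$ of length at most $\tau$.

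By the choice of $\gamma_i$, there is an arc $J_i$ of a fixed length $\ell>0$ such that, throughout the window, $\varphi_i\in J_i$ implies $\operatorname{dist}(\bar x_i,\alpha_i(y))\le3\sigma$. On this arc $\beta_i=1$ and $\psi_i=0$.

Let $\Delta_i$ be the total advance of $\varphi_i$ in the window, and $\Delta_i'$ its advance while in $J_i$. Every full turn crosses $J_i$, so

$$\Delta_i\le P(1+\Delta_i'/\ell). \tag{9}$$

By (7), $\Delta_i'\le2\Omega+N$. Thus $\Delta_i=O(N)$ for every node. If $\chi_j<1$, then $\psi_j=1$ and $\dot\varphi_j\ge N^2$. The times at which $\chi_j<1$ for some $j\in I_i$ therefore have measure $O(1/N)$.

At all other times, $\varphi_i\in J_i$ gives $G_i=1$, and so $\dot\varphi_i\le2\Omega$ by (8). Consequently,

$$\Delta_i'\le2\Omega+N\cdot O(1/N)=O(1),$$

and (9) improves to $\Delta_i=O(1)$.

If $\beta_i=0$, then $\dot\varphi_i\ge N$ by (8). These times therefore have measure $O(1/N)$. At the remaining times, $s_i$ is within $6\sigma$ of $\alpha_i(y)$. It then lies in $U_i$, so $x_i=s_i$.

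*Step 3: The unactuated state follows (2).* On every interval in $[0,T^*]$ of length at most one, Step 2 gives

$$\int\|x_i-\alpha_i(y)\|\,dt\le6\sigma+O(t_0+1/N).$$

Since $|\dot y-\pi f(x,A,d)|\le\delta$, the curve $y$ is an $\epsilon_1$-run of $\pi f(\alpha(y),A,d)$, where

$$\epsilon_1=c_1\sigma+O(t_0+1/N)+\delta$$

and $c_1$ does not depend on $\sigma$. Choose $\sigma$, then $N$, then $k$ and $\delta$, to make $\epsilon_1$ as small as needed.

By Lemma 3(a), $y$ is within $\epsilon_1$ of a solution of (2). Safety of $\alpha$ gives $\operatorname{dist}(\alpha_i(y),C_i)\le\operatorname{Lip}(\alpha)\epsilon_1<r/2$. Hence $T^*=\infty$. ∎

## IV. Compositional Construction of Decentralized Controllers

### A. Removal of the Nonlocal Term

A *loop* is a field $F+\sum_jg_jb_j$ with arbitrary smooth functions $g_j(s,\vartheta)$. In every loop $\dot\varphi_i=\rho_i$, where $\rho_i\ge1$ is the $\varphi_i$-component of $F$.

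We call a function *$i$-supported* if it vanishes whenever $s_i$ is outside some compact subset of $U_i$. For the node under consideration we write

$$\{g,h\}=g\,(b_ih)-h\,(b_ig).$$

**Lemma 5.** Let $g,h,G$ be smooth and $i$-supported, and let $\rho$ be smooth and bounded below by a positive constant. Consider an absolutely continuous curve $s$ in $M$, of duration at most one, and a phase $\Phi(t)$ with $\dot\Phi=\rho(s,\vartheta)$ while $s_i\in U_i$. Suppose that

$$|\dot s-ub_i|\le c,\qquad u=\sqrt\omega\,(g\cos\omega\Phi+h\sin\omega\Phi),\qquad\omega\ge1 .$$

Then, with constants independent of $\omega$ and of the curve,

$$\int Ge^{2\mathrm i\omega\Phi}dt=O(\omega^{-1/2}),\qquad\int u\,dt=\int\frac{\{g,h\}}{2\rho}\,dt+O(\omega^{-1/2}).$$

*Proof.* Write $Ge^{2\mathrm i\omega\Phi}=\frac{G}{2\mathrm i\omega\rho}\frac d{dt}e^{2\mathrm i\omega\Phi}$ and integrate by parts. Since $\frac d{dt}(G/\rho)=O(\sqrt\omega)$, the first estimate follows. Entries into $U_i$ and exits from it produce no boundary terms, because $G$ is $i$-supported.

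Next let $Z=\omega^{-1/2}\big(\frac g\rho\sin\omega\Phi-\frac h\rho\cos\omega\Phi\big)$. Differentiation gives

$$\dot Z=u+\Big(b_i\big(\tfrac g\rho\big)\sin\omega\Phi-b_i\big(\tfrac h\rho\big)\cos\omega\Phi\Big)(g\cos\omega\Phi+h\sin\omega\Phi)+O(\omega^{-1/2}).$$

The product equals $-\{g,h\}/(2\rho)$ plus $i$-supported multiples of $\cos2\omega\Phi$ and $\sin2\omega\Phi$. Integrate, and use $Z=O(\omega^{-1/2})$ together with the first estimate. ∎

**Definition 5.** Fix a loop $W_0$ and a set $I$ of nodes. A *background* is a loop $W=W_0+\sum_{j\in I}g_jb_j$. A field $V'=\sum_{j\in I}g'_jb_j$ is *removable* if, for every background $W$, the family

$$\Big\{W+\sum_{j\in I}p_jb_j:\ p_j\in\mathcal P_j\Big\}$$

imitates $W+V'$. For $i\in I$, let $\mathcal H_i(I,W_0)$ be the set of smooth functions $h$ such that $phb_i$ is removable for every $p\in\mathcal P_i$.

Thus $\mathcal H_i$ collects the quantities that node $i$ can use as if it measured them. Membership depends only on the values of $h$ for $s_i\in U_i$.

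A sum of removable fields is removable: remove one summand while treating the others as part of the background, and repeat. A smooth uniform limit of removable fields is also removable.

For a function $h$ of $(s,A,d)$, write $L_Wh=\partial_sh\,W+\partial_dh\,\dot d$ for its time derivative along $W$.

**Lemma 6.**

- (a) $\mathcal H_i=\mathcal H_i(I,W_0)$ is an algebra that contains $\rho_i$ and all smooth functions of $s_i$. It is closed under $b_i$ and under smooth uniform limits.
- (b) Let $I=\{i\}$. If $h\in\mathcal H_i$ depends only on $(s,A,d)$, and $b_ih=0$ for $s_i\in U_i$, then $L_{W_0}h\in\mathcal H_i$.

*Proof.* By the preceding observations, $\mathcal H_i$ is a vector space containing $1$. It is closed under smooth uniform limits and under multiplication by smooth functions of $s_i$.

(a) Let $g,h\in\mathcal H_i$ be $i$-supported. The field $\sqrt\omega(g\cos\omega\varphi_i+h\sin\omega\varphi_i)b_i$ is removable for every $\omega$, where $\varphi_i$ is read as a real coordinate on $U_i$. Lemmas 5 and 3(b), together with transitivity, show that

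$$\frac{\{g,h\}}{2\rho_i}\,b_i\quad\text{is removable.} \tag{10}$$

Now let $g,h\in\mathcal H_i$ be arbitrary. Take $p,p'\in\mathcal P_i$ with $p'=1$ near the support of $p$. Since $b_iz_i=1$,

$$\{pg,\,z_ip'h\}+\{-z_ipg,\,p'h\}=2pgh. \tag{11}$$

Hence $gh/\rho_i\in\mathcal H_i$. Repeating with one factor equal to $1$ gives $gh/\rho_i^l\in\mathcal H_i$ for all $l\ge1$.

By the Weierstrass theorem, polynomials in $1/\rho_i$ without constant term approximate both $1$ and $\rho_i$ uniformly. Thus $gh\in\mathcal H_i$ and $\rho_i\in\mathcal H_i$. Finally, the identity $\{p',ph\}=(b_ip)h+p\,b_ih$ and (10) give $(b_ih)/\rho_i\in\mathcal H_i$, so $b_ih\in\mathcal H_i$.

(b) Choose $\lambda>0$ so small that $\rho=\rho_i+\lambda L_{W_0}h\ge1/2$, and put $\Phi=\varphi_i+\lambda h$. While $s_i\in U_i$, we have $\dot\Phi=\rho$ along every background, because $b_i\Phi=0$.

By (a) and the Weierstrass theorem, $\cos\omega\Phi$ and $\sin\omega\Phi$ belong to $\mathcal H_i$. So (10) also holds with $\rho$ in place of $\rho_i$. Identity (11) with $g=h=1$ gives $1/\rho\in\mathcal H_i$. Therefore $\rho\in\mathcal H_i$, and $L_{W_0}h=(\rho-\rho_i)/\lambda\in\mathcal H_i$. ∎

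Part (b) is a Doppler effect: the average motion produced by a spatially oscillating feedback reveals how fast its phase advances. It allows a node to detect the amplitude of a neighbor's vibration without knowing that vibration's phase or frequency.

**Lemma 7.** Let $i,j\in I$, and let $j\to i$ be a link. If $g\in\mathcal H_j(I,W_0)$ and $q\in\mathcal P_j$, then $qg\in\mathcal H_i(I,W_0)$.

*Proof.* By (4), there is a vector $c$ with $c^\top\mathsf e_i=0$ and $c^\top D_{ij}\mathsf e_j=1$. Let $h=c^\top f_i(x,A,d)$, where $x=\Psi(s)$. Let $h_0$ be the same expression with the $\mathsf e_i$-coordinate of $x_i$ set to zero.

*Receiver.* Let $W_1$ be any loop. For $s_i\in U_i$, we have $b_i(c^\top x_i)=0$, and $L_{W_1}(c^\top x_i)$ differs from $h$ by a function of $s_i$. Lemma 6(b) gives $h\in\mathcal H_i(\{i\},W_1)$.

For $s_i\in U_i$, the function $h$ is a polynomial in $z_i$, so Taylor's formula gives the finite sum

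$$h_0=\sum_{l\ge0}\frac{(-z_i)^l}{l!}\,b_i^lh .$$

By Lemma 6(a), $h_0\in\mathcal H_i(\{i\},W_1)$. Also $b_ih_0=0$ there. A second application of Lemma 6 yields

$$(L_{W_1}h_0)^2\in\mathcal H_i(\{i\},W_1). \tag{12}$$

*Transmitter.* Fix a background $W$ for $(I,W_0)$ and $p\in\mathcal P_i$. Set

$$W_\omega=W+\sqrt\omega\,qg\cos(\omega\varphi_j)\,b_j,\qquad S_\omega=\omega^{-1}(L_{W_\omega}h_0)^2 .$$

Since $b_jh_0=1$ for $s_j\in U_j$,

$$S_\omega=q^2g^2\cos^2(\omega\varphi_j)+O(\omega^{-1/2}).$$

Apply Lemma 5 at node $j$, with zero sine coefficient. It shows that solutions of $W_\omega+pS_\omega b_i$ are $O(\omega^{-1/2})$-runs of $W+\frac12pq^2g^2b_i$. These fields therefore imitate the latter.

By (12) with $W_1=W_\omega$, each field $W_\omega+pS_\omega b_i$ is imitated by fields $W_\omega+p'b_i$ with $p'\in\mathcal P_i$. In these, the term $W_\omega-W$ is removable against the background $W+p'b_i$, because $g\in\mathcal H_j(I,W_0)$. Transitivity gives $q^2g^2\in\mathcal H_i(I,W_0)$.

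Replacing $g$ by $g\pm1$ and subtracting gives $q^2g\in\mathcal H_i$. Replacing $q$ by $q\pm q'$, where $q'\in\mathcal P_j$ equals one on the support of $q$, gives $qg\in\mathcal H_i$. ∎

We say that $I$ *feeds* $i$ if $i\in I$ and every other node of $I$ has a directed path of links to $i$ inside $I$.

**Lemma 8.** Suppose that $I$ feeds $i$. Let $G$ be a smooth function of $(s_j)_{j\in I}$ with compact support in $\prod_{j\in I}U_j$. Then $Gb_i$ is removable for $(I,W_0)$, for every loop $W_0$.

*Proof.* The function $G$ is a uniform limit of finite sums of products $\prod_{j\in I}q_j$ with $q_j\in\mathcal P_j$. It suffices to show that each such product is in $\mathcal H_i$.

Choose $q'_j\in\mathcal P_j$ equal to one on the support of $q_j$. Apply Lemma 7 along a path from $j$ to $i$. This shows that $q_j$, multiplied by some of the functions $q'_l$, belongs to $\mathcal H_i$. Multiplying these elements over $j\in I$ gives exactly $\prod_jq_j$. ∎

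### B. Safety of the Interconnected Network

**Theorem 1.** Fix $B$ with $\operatorname{rank}B_i\ge2$ for all $i$, and a compact set $\mathbb A$. Let $\alpha$ be a safe virtual law such that each $\alpha_i$ depends only on $(y_j)_{j\in I_i}$, where $I_i$ feeds $i$.

For every $\varepsilon>0$ there are polynomial maps $\kappa_i$ and $\eta'>0$ such that every solution of

$$\dot x_i=f_i(x,A,d)+B_i\kappa_i(x_i)+e_i,\qquad x(0)\in X_0,\quad|e|\le\eta',$$

with $A\in\mathbb A$ and $d$ admissible, satisfies $\operatorname{dist}(x_i(t),C_i)<\varepsilon$ for all $i$ and all $t\ge0$. For small $\varepsilon$, this controller is robustly safe.

*Proof.* Choose $F$ and $V$ by Lemma 4. By Lemma 3(a), there is $\epsilon>0$ such that no $\epsilon$-run of $F+V$ in $K_{2r}$ starting in $X_0$ reaches the boundary of $K_{2r}$.

Remove the terms of $V$ one at a time by Lemma 8. We obtain $\delta>0$ and a field

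$$W^*=F+\sum_ip_i(s_i)\,b_i$$

whose $\delta$-runs in $K_{2r}$ are $\epsilon$-runs of $F+V$. Hence its $\delta$-runs from $X_0$ never leave $K_{2r}$.

The field $W^*$ is produced by smooth time-invariant feedbacks $\nu_i(x_i)$. Approximate them uniformly on $\Psi(K_{2r})$ by polynomials $\kappa_i(x_i)$. If the approximation error and $\eta'$ are small enough, every perturbed closed-loop solution is a $\delta$-run of $W^*$ while it is in $K_{2r}$. It therefore stays there, and Lemma 2(c) gives the conclusion. ∎

We now return to the data.

**Theorem 2.** Suppose that, for every model in $\Sigma$, all $B_i$ have rank at least two and the links form a strongly connected graph. Suppose that a convex CBC exists. Then there is $\Delta>0$ with the following property. For every $\Sigma'\subseteq\Sigma$ whose input matrices differ pairwise by at most $\Delta$ in norm, one polynomial controller $\nu_i=\kappa_i(x_i)$ is robustly safe for all of $\Sigma'$.

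Moreover, $m_i$ additional samples of each subsystem, with bounded states, bounded noise and sufficiently large inputs, reduce $\Sigma$ to such a set.

*Proof.* Fix an input matrix $B$ occurring in $\Sigma$, and let $\mathbb A=\{A:(A,B)\in\Sigma\}$. Lemma 1 and Theorem 1, with $I_i=\{1,\dots,Q\}$, give a robustly safe controller for $\mathbb A\times\{B\}$.

On the compact set containing the trajectories, small parameter errors can be absorbed in $e$. So this controller is robustly safe on a neighborhood of $\mathbb A\times\{B\}$. Since $\Sigma$ is compact, that neighborhood contains every $(A',B')\in\Sigma$ with $B'$ in some open neighborhood of $B$. These neighborhoods cover the compact set of input matrices. Take $\Delta$ smaller than a Lebesgue number of the cover.

For the last claim, take a sample in which input channel $l$ equals $\Lambda$ and the other channels of subsystem $i$ vanish. Let its noise have norm at most $\bar\varkappa$. For two models in $\Sigma_i$ consistent with this sample, the $l$-th columns of their input matrices differ by at most

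$$\big(2\bar\varkappa+\operatorname{diam}(\Sigma_i)\,\|\mathcal M_i(x_i)\|\big)/\Lambda,$$

which tends to zero as $\Lambda\to\infty$. ∎

**Remark 1.** Only $B$ has to be learned accurately. The uncertainty in $A$ and the disturbance amplitudes can be as large as the centralized certificate permits.

**Corollary 1.** Consider one known linear network with $d=0$, convex safe sets $\mathcal S_i$, $\operatorname{rank}B_i\ge2$ and strongly connected links. The following are equivalent.

- (a) Some causal centralized controller with uniformly bounded inputs is robustly safe.
- (b) Some time-invariant polynomial controller $\nu_i=\kappa_i(x_i)$ is robustly safe.

The input bound in (a) is arbitrary and is not preserved in (b).

*Proof.* Clearly (b) implies (a). Assume (a), with margin $\eta$. Let $\mathcal R$ be the closure of the set of reached states and $E=\operatorname{conv}\mathcal R\subset\mathcal S$.

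Let $\zeta\in\ker B^\top$ be a unit vector, and let $x$ maximize $\zeta^\top x$ over $\mathcal R$. Suppose that $\zeta^\top f(x)>-\eta$. Take a trajectory that comes very close to $x$, and continue it with $e=\eta\zeta$. Speeds are uniformly bounded, so $\zeta^\top x(t)$ then increases by a fixed positive amount and exceeds its maximum. This is a contradiction.

Hence $\zeta^\top f(x)\le-\eta$. Maximizers over $E$ are convex combinations of maximizers over $\mathcal R$, and $f$ is linear. So (3) holds, and Lemma 1 and Theorem 1 apply. ∎

### C. Independence of the Network Size

**Theorem 3.** Consider a family of networks of arbitrary sizes satisfying the hypotheses of Theorem 1, with $\mathbb A=\prod_i\mathbb A_i$. Suppose that:

- the margin $\eta$ and the constant $L$ are common to the family;
- the number of neighbors of each node and the cardinality of each $I_i$ are at most a common constant $n_0$;
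- the local data $n_i,\mathcal M_i,\mathbb A_i,B_i,\mathbb D_i,C_i,\alpha_i$ and the nonzero $D_{ij}$ take finitely many values, up to relabeling nodes.

Then, for each $\varepsilon>0$, the polynomials in Theorem 1 can be drawn from one finite list, and $\eta'$ can be chosen common to the family.

*Proof.* Color the nodes with a bounded number of colors, so that nodes of equal color are more than $3n_0$ steps apart in the neighbor graph. Choose the directions in (4) generically, one for each combination of local data and color.

The charts and cutoffs can then be taken from finite lists. All estimates in Lemma 4 are nodewise, and involve sums only over neighbors or over $I_i$. Thus $\sigma,N,k,\delta$ are common to the family.

Remove the terms $k\sigma G_ib_i$ one color at a time. Assume inductively that each component of the current field comes from a finite list and depends only on nodes within distance $n_0$. For a node $i$ of the current color, let its *patch* consist of $I_i$ and the neighbors of $I_i$. Patches of equal color are disjoint, and only the sets $I_i$ receive new feedback terms.

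The equations of a patch involve a bounded number of outside states, all within distance $2n_0$ of $i$. Their equations are not modified at this stage. Their speeds therefore have a bound that is fixed before the new terms are chosen, and we append these states to $\vartheta$.

Lemmas 5–8 apply unchanged to the patch with this enlarged $\vartheta$. Indeed, they require only a Lipschitz bound on the appended signals. The functions to which Lemma 6(b) is applied involve only nodes in $I_i$ and their neighbors, so they do not depend on these signals.

There are finitely many patch problems. For any prescribed accuracy $\epsilon$, Lemma 8 thus supplies a finite list of local terms such that exact solutions of each modified patch are $\epsilon$-runs of the original patch. Since $|\cdot|$ is a maximum over nodes, the same holds for the whole network.

The modified field again has components from a finite list. Its Lipschitz constant in $|\cdot|$ is therefore independent of $Q$, and so is the tolerance $\delta$ in Lemma 3(b). Use this tolerance as the accuracy for the next color. After boundedly many stages, the polynomial approximation in Theorem 1 is applied to finitely many functions, with a common tolerance. ∎

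**Remark 2.** Once the list is fixed, assigning controllers requires a greedy coloring and boundedly many table lookups per node. This cost is linear in $Q$. The list itself comes from nested high-frequency limits, and may contain polynomials of enormous degree and gain. Correspondingly, $\eta'$ may be very small.

## V. Case Study: Scope and Sharpness

Every benchmark in [1] has at least two independent inputs per subsystem, and each of its couplings is a link. Its ring and fully interconnected topologies are strongly connected. The examples below lie outside the reach of the certificates in [1].

### A. Ring Network with Remote Actuation

For $Q\ge3$, with indices modulo $Q$, consider

$$\dot y_i=\theta_iy_i+\theta_i'y_i^2+a_{i-1,1},\qquad\dot a_{i,1}=\nu_{i,1},\qquad\dot a_{i,2}=\nu_{i,2}+a_{i+1,2},$$

where $\theta_i,\theta_i'\in[-1,1]$ are unknown. Let

$$C_i=\{|y_i|\le1,\ |a_{i,1}|\le3,\ |a_{i,2}|\le1\},\qquad X_0=\textstyle\prod_iC_i,$$

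and let $\mathcal S_i$ be a fixed open neighborhood of $C_i$.

If $\theta_i=1$ and the neighbors are at zero, then $y_i=0$ is unstable whatever $\nu_i$ does. So no quadratic CSBC in the sense of [1] exists, for any interaction gain.

The virtual law $a_{i,1}=-3y_{i+1}$, $a_{i,2}=0$ is safe with $\eta=1/2$, since $y_i\dot y_i\le2-3+1/2<0$ when $|y_i|=1$. The set $\{i,i+1\}$ feeds $i$. By Theorem 3, one finite list of static local polynomials keeps all these rings safe.

### B. Two-Node Network and Necessity of the Assumptions

Let subsystem 1 have state $(y_1,y_2,a)$ with $a\in\mathbb R^2$, and let subsystem 2 have state $c\in\mathbb R^m$, $m\in\{1,2\}$. With $\mathbf e_1$ the first unit vector of $\mathbb R^m$, consider

$$\dot y_1=c_1+d_0,\qquad\dot y_2=a_1,\qquad\dot a=\nu_1,\qquad\dot c=\nu_2+a_1\mathbf e_1+d', \tag{13}$$

where $|d_0|\le1/2$ and $d'\in[-2,2]^m$. Let $X_0=\{0\}$, and require every coordinate to stay in $(-2,2)$. The function

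$$\mathbb B=y_1^2+y_2^2+\|c+y_1\mathbf e_1\|^2+(a_1+y_2)^2+a_2^2-1$$

is a convex CBC. Indeed, where $\mathbb B=0$ and its derivatives in the actuated directions vanish, its time derivative is $2(-1+y_1d_0)<0$. Both links are present. For $m=2$, Lemma 1 and Theorem 1 therefore give a robustly safe decentralized polynomial controller.

**Proposition 1.** For (13) and locally Lipschitz laws $\nu_i=\kappa_i(x_i)$, the following hold.

- (a) If $m=1$, no such controller is safe.
- (b) If $m=2$, no such controller is safe when the link $1\to2$ is deleted, or when the derivative bounds on the disturbances are dropped.
- (c) If $m=2$, then for every such controller and almost every constant disturbance, the closed loop has no equilibrium. In particular, no nonempty compact convex set is forward invariant for all admissible disturbances.

*Proof.* (a) Suppose the controller is safe. Compare the solutions for $(d_0,d')=\pm(1/2,2)$. Safety gives $a_1^++2>0>a_1^--2$. The scalar comparison principle yields $c^+\ge c^-$. Hence $y_1^+(t)-y_1^-(t)\ge t$, which contradicts safety.

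(b) Without the link and with $d'=0$, the trajectory $c$ does not depend on $d_0$. The choices $d_0=\pm1/2$ give $y_1^+-y_1^-=t$, so one of these solutions leaves the safe set. Until it does so, it also solves the original network with $d'=-a_1\mathbf e_1\in[-2,2]^2$.

(c) An equilibrium requires $a_1=0$ and $(d_0,d')=(-c_1,-\kappa_2(c))$. These disturbances lie in a locally Lipschitz image of $\mathbb R^2$ in $\mathbb R^3$, which has measure zero. A nonempty compact convex forward invariant set would contain an equilibrium, by Brouwer's theorem. ∎

Part (c) locates the conservatism in this example. A safe controller exists in the class used in [1], but no controller in that class can be certified by a positive definite quadratic barrier, separable or not.

## VI. Conclusion

With two unconstrained inputs per subsystem, strongly connected links and accurately known input matrices, every convex centralized safety certificate yields a static, time-invariant, fully decentralized polynomial controller. Under the locality and finiteness assumptions of Theorem 3, its complexity per subsystem does not grow with the network. The price is persistent oscillation and high gain. Three questions remain open: how large the gains must be, whether input constraints can be respected, and whether convexity of the certificate can be dropped for nonlinear subsystems.
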